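# A VMiPG method with the unclipped split-gradient metric: convergence at the boundary and the regularizers that allow it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize, over the nonnegative orthant, a smooth function $f$ plus a sublinear regularizer $g$ whose proximal mapping is computed iteratively. The split-gradient metric, which underlies the Richardson–Lucy and EM-TV algorithms, blows up at the boundary of the orthant. Existing analyses for nonsmooth $g$ either clip it or assume that the iterates stay away from the boundary. We show that neither is needed when $\partial g(0)$ is *chord-stable*, a property shared by isotropic total variation, the fused lasso and the overlapping group lasso. For definable data, every bounded sequence of the unclipped variable metric inexact proximal gradient (VMiPG) method has finite length and converges to a stationary point. The multiplier estimates converge too, to a lexicographic max–min multiplier. Under the KL property of exponent $1/2$, the rate is R-linear if and only if the limit is strictly complementary. For semialgebraic regularizers, chord stability is also necessary. Whenever it fails, as it does for the nuclear norm, there is a strongly convex problem on which the method converges to a non-minimizer from an open set of starting points.

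## 1 Introduction

Consider the possibly nonconvex problem
$$
\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)+\delta_{\mathbb R^n_+}(x), \tag{1}
$$
together with a scaling map $V$. The following is assumed throughout.

**Assumption 1.**

(i) $g(x)=\max_{\xi\in C}\langle \xi,x\rangle$ for a nonempty compact convex set $C\subset\mathbb R^n$.

(ii) $f:\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous (lsc), its domain $\mathcal O$ is open and contains $\mathbb R^n_{++}$, and $f$ has a locally Lipschitz gradient on $\mathcal O$.

(iii) $V:\mathcal O\cap\mathbb R^n_+\to\mathbb R^n_{++}$ is continuous.

In imaging, $g$ is typically the total variation (TV), and $V$ comes from a splitting $\nabla f=V-U$ with $U\ge0$ [14]. The *split-gradient metric* at $x>0$ is $\operatorname{Diag}(V_i(x)/x_i)$. It turns gradient steps into multiplicative updates. It is unbounded along any sequence that approaches an image with a zero pixel.

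### 1.1 Related work

Convergence theory for variable metric proximal gradient methods generally assumes uniformly bounded metrics. This is the case for scaled gradient projection [5], the variable metric forward–backward method [7], the line-search method of Bonettini et al. [4], and the VMiPG method of Zhang, Pan and Liu [23]. In the image restoration tests of [23], the split-gradient metric is much the fastest of the three metrics tried. To fit the theory, its entries are clipped to a fixed interval. We ask what happens when the clipping is removed.

For $g=0$ and the Poisson likelihood, the unclipped method is the Richardson–Lucy or EM algorithm, whose convergence is classical [22]. Eggermont [10] treated other smooth convex objectives. With TV added, one obtains the EM-TV algorithm of Sawatzky et al. [18]. Their theorem on the optimality of cluster points assumes that the iterates are bounded away from zero. A recent analysis of variable Bregman methods [24] admits singular kernels when the cluster points lie in the interior.

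More is known for entropic steps, in which $\log x^{k+1}-\log x^k$ is linear in a subgradient. Averaging these increments gives the sign of the multipliers. Chen and So [6] recently proved convergence of the iterates of the entropic Bregman projected gradient method by means of a scaled KL property. The standard results for $\varphi$-divergence proximal methods [13, 20] assume $\varphi'(s)\le\varphi''(1)\log s$.

The split-gradient metric corresponds to $\varphi(s)=(s-1)^2/2$, which violates this inequality, and averaging breaks down. Since $(1-a)(1+a)<1$, an oscillating subgradient can drive a coordinate to zero even though, on average, it calls for an increase. We therefore prove that the subgradients converge. An analogous issue for linear programs is the convergence of dual estimates in affine scaling [21].

### 1.2 Our contribution

1. We prove that the unclipped method converges to a stationary point when $f,g$ are definable, $C$ is chord-stable and the iterates are bounded (Theorems 1 and 3). Neither convexity, nondegeneracy nor uniqueness of multipliers is assumed. We identify the limiting multiplier and determine when the rate is linear (Theorem 4). In finite dimensions, this removes the lower bound on the iterates from the theory of damped EM-TV (Corollary 1).

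2. We show that chord stability characterizes the semialgebraic sublinear regularizers for which the method is reliable (Theorem 5).

Finite length follows from the KL inequality after the familiar substitution $x=s\circ s$ (see, e.g., [16]). The main work is stationarity. Near its limit, the method is a perturbation of Lawson's algorithm for Chebyshev approximation [15, 8], run over a convex set with no Haar condition. Theorem 2 shows that such an iteration converges to the analogue of Rice's strict approximation [17]. The proof is an induction over groups of coordinates of comparable size. It uses a rescaling of the kind known in queueing theory as a fluid limit [9].

**Notation.** Products $x\circ y$, quotients, square roots, logarithms and inequalities of vectors are taken entrywise, and $\mathbf 1$ is the vector of ones. For an index set $S$, $x_S$ is the corresponding subvector. "Definable" refers to one fixed o-minimal structure over the real field, and $\partial$ is the limiting subdifferential.

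## 2 Preliminaries

The set of multipliers at $\bar x\in\mathcal O\cap\mathbb R^n_+$ is
$$
M(\bar x):=\{\mu\in\nabla f(\bar x)+\partial g(\bar x)\ :\ \mu\ge0,\ \mu\circ\bar x=0\}.
$$
The point $\bar x$ is *stationary* if $M(\bar x)\neq\emptyset$, that is, if $0\in\partial F(\bar x)$. It is *strictly complementary* if $\mu+\bar x>0$ for some $\mu\in M(\bar x)$. Recall that $\partial g(y)$ is the set of maximizers of $\langle\cdot,y\rangle$ over $C$.

### 2.1 Chord-stable sets

**Definition 1.** A closed convex set $C$ is *chord-stable* if, for all $\xi,\xi'\in C$, we have $\zeta+\frac12(\xi'-\xi)\in C$ for every $\zeta\in C$ sufficiently close to $\xi$.

This is a continuity property of parallel chords, closely related to the P-sets of [2].

**Lemma 1.** Closed half-spaces and strictly convex bodies are chord-stable. The property is preserved by finite intersections, linear preimages, and affine images of compact sets.

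*Proof.* For a half-space, either translation by $\frac12(\xi'-\xi)$ maps it into itself, or $\frac12(\xi+\xi')$ is an interior point. The same alternative holds for a strictly convex body. Intersections and preimages are immediate.

Let $C=\mathcal LP$, with $\mathcal L$ affine and $P$ compact and chord-stable. Suppose that $\zeta_\nu=\mathcal Lp_\nu\to\xi$ violates the definition for $\xi'=\mathcal Lp'$. Along a subsequence $p_\nu\to p$, and eventually $p_\nu+\frac12(p'-p)\in P$. Applying $\mathcal L$ gives a contradiction. ∎

Thus $C$ is chord-stable whenever
$$
g(x)=\sum_l\|\mathcal B_lx\|_{p_l},\qquad 1\le p_l\le\infty,
$$
for arbitrary matrices $\mathcal B_l$. This covers isotropic and anisotropic TV, the weighted fused lasso and the overlapping group lasso. Infimal convolutions of such functions are covered as well, since they correspond to intersections.

The nuclear norm of $2\times2$ matrices fails the condition. Here $C$ is the spectral unit ball. Take $\xi=\operatorname{Diag}(1,-1)$ and $\xi'=I$. For any reflection $\zeta\ne\xi$, the matrix $\zeta+\operatorname{Diag}(0,1)$ has an eigenvalue greater than one.

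### 2.2 Lexicographic max–min points

Let $B$ be a finite index set and let $U\subset\mathbb R^B$ be nonempty, compact and convex. Denote by $\operatorname{lex}U$ the point of $U$ whose nondecreasing rearrangement is lexicographically largest; compare [17, 19].

For $\emptyset\ne S\subset B$, let $U_S$ be the projection of $U$ onto $\mathbb R^S$, and put $\lambda(S):=\max_{u\in U}\min_{i\in S}u_i$. This is the smallest entry of $\operatorname{lex}U_S$. For $S\ne B$, put
$$
U^S:=\{u_{B\setminus S}:u\in U,\ u_S=\operatorname{lex}U_S\},\qquad u^S:=(\operatorname{lex}U_S,\operatorname{lex}U^S)\in U .
$$

**Lemma 2.** The point $u^*=\operatorname{lex}U$ exists and is unique. Moreover:

(i) If $\lambda=\min_iu_i^*$ and $A=\{i:u^*_i=\lambda\}$, then every $u\in U$ with $u_A\ge\lambda\mathbf 1$ has $u_A=\lambda\mathbf 1$. In particular, $\operatorname{lex}U_A=\lambda\mathbf 1$.

(ii) If $\emptyset\ne A\subsetneq B$, $\operatorname{lex}U_A=\lambda\mathbf 1$, and some $u\in U$ satisfies $u\ge\lambda\mathbf 1$, then $u^*=u^A$.

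*Proof.* Existence follows from compactness. If (i) failed for a maximizer $u^*$, then for small $\epsilon>0$ the point $u^*+\epsilon(u-u^*)$ would have no entry below $\lambda$ and fewer entries equal to $\lambda$. This contradicts maximality.

Hence any two maximizers agree on $A$. Deleting common entries does not affect the lexicographic comparison, so uniqueness follows by induction on $|B|$.

In (ii), we have $u^*\ge\lambda\mathbf 1$, which forces $u_A^*=\lambda\mathbf 1$. The remaining entries then form $\operatorname{lex}U^A$. ∎

### 2.3 Kurdyka–Łojasiewicz property

We use the following form of the KL inequality; see [1, Section 4] and [3, Lemma 6]. Let $h$ be proper, lsc and definable, and let $h\equiv\bar h$ on a compact set $\Omega\subset\operatorname{dom}\partial h$. Then there are $\varpi>0$ and a continuous concave $\varphi:[0,\varpi)\to\mathbb R_+$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\varpi)$, such that
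$$
\varphi'(h(s)-\bar h)\operatorname{dist}(0,\partial h(s))\ge1 \tag{2}
$$
for all $s$ near $\Omega$ with $\bar h<h(s)<\bar h+\varpi$.

The function $F$ has the *KL property of exponent $1/2$* at $\bar x$ if, for some $c>0$, we have $F(x)-F(\bar x)\le c\operatorname{dist}^2(0,\partial F(x))$ whenever $(x,F(x))$ is near $(\bar x,F(\bar x))$.

## 3 Line-search based VMiPG method without clipping

Given $x^k>0$ and $t_k>0$, define
$$
\|v\|_k^2:=\sum_{i=1}^n\frac{V_i(x^k)}{t_kx_i^k}v_i^2,\qquad m_k(y):=f(x^k)+\langle\nabla f(x^k),y-x^k\rangle+g(y),
$$
and $\Theta_k(y):=m_k(y)+\frac12\|y-x^k\|_k^2$. The minimizer $\bar y^k$ of $\Theta_k$ over $\mathbb R^n$ satisfies
$$
\bar y^k=x^k\circ\big(\mathbf 1-t_k\mu^k/V(x^k)\big),\qquad \mu^k=\nabla f(x^k)+\xi^k,\qquad \xi^k\in\partial g(\bar y^k). \tag{3}
$$
We call $\mu^k$ the *multiplier estimate*.

**Algorithm 1.** Choose $\rho,\beta,\sigma\in(0,1)$, $0<t_{\min}\le t_{\max}$, tolerances $\varepsilon_k\in[0,1/18]$ with $\varepsilon_k\to0$, and $x^0>0$. For $k=0,1,\dots$:

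1. Select any $t_k\in[t_{\min},t_{\max}]$.
2. Find $y^k$ such that
$$
\Theta_k(y^k)-\Theta_k(\bar y^k)\le\varepsilon_k\min\big\{\|y^k-x^k\|_k^2,\ \min_ix_i^k\big\}. \tag{4}
$$
If $y^k\ge\rho x^k$ fails, halve $t_k$ and repeat this step.
3. Put $d^k=y^k-x^k$ and $\Delta_k=\Theta_k(x^k)-\Theta_k(y^k)$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $F(x^k+\alpha d^k)\le F(x^k)-\sigma\alpha\Delta_k$. Set $x^{k+1}=x^k+\alpha_kd^k$.

**Remark 1.** (a) The test $y^k\ge\rho x^k$ is a fraction-to-the-boundary rule. Some such rule is needed, because a multiplicative update cannot move a coordinate that has become zero. The line search is of the type used in [4].

(b) Criterion (4) can be checked by a dual solver. For $\xi\in C$ and $y=x^k-t_kx^k\circ(\nabla f(x^k)+\xi)/V(x^k)$, weak duality gives $\Theta_k(y)-\Theta_k(\bar y^k)\le g(y)-\langle\xi,y\rangle$.

(c) The first entry of the minimum in (4) is the criterion of [23], written in the local norm. The second entry cannot be dropped. Take $n=2$, $g=0$, $f=\frac12\|x-\mathbf 1\|^2$, $V_i=\max\{x_i,1\}$, $t_k=\frac12$ and $\rho=\frac18$. For small $\epsilon>0$, the sequence $x^k=(1+2^{-k},\epsilon8^{-k})$ meets all the other requirements, with $\alpha_k=1$ and $\varepsilon_k=O(\epsilon2^{-k})$. Its limit is not stationary.

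**Lemma 3.** Algorithm 1 is well defined. If $\{x^k\}$ is bounded, then:

(i) $t_k$ and $\alpha_k$ are bounded away from zero, and $(y^k-\bar y^k)/x^k\to0$.

(ii) $F(x^k)$ decreases to a finite limit $\bar F$, and $F(x^k)-F(x^{k+1})\ge c\Delta_k$ for some $c>0$. The cluster points of $\{x^k\}$ lie in $\mathcal O$ and have value $\bar F$.

(iii) The following estimates hold:
$$
\|d^k\|^2+\|\bar y^k-x^k\|^2+\sum_ix_i^k(\mu_i^k)^2=O(\Delta_k),\qquad m_k(\bar y^k)\ge F(x^k)-7\Delta_k . \tag{5}
$$

If the set $\{F\le F(x^0)\}$ is bounded and $t_{\max}$ is small enough, no backtracking occurs in steps 2 and 3.

*Proof.* Strong convexity gives $\frac12\|y-\bar y^k\|_k^2\le\Theta_k(y)-\Theta_k(\bar y^k)$ for every $y$. Hence (4) implies
$$
\|y^k-\bar y^k\|_k\le\tfrac13\|d^k\|_k,\qquad |y_i^k-\bar y_i^k|\le x_i^k\sqrt{2\varepsilon_kt_k/V_i(x^k)} . \tag{6}
$$
In particular, $\frac23\|d^k\|_k\le\|\bar y^k-x^k\|_k\le\frac43\|d^k\|_k$. It follows that
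$$
\Delta_k\ge\big(\tfrac29-\tfrac1{18}\big)\|d^k\|_k^2=\tfrac16\|d^k\|_k^2,\qquad m_k(\bar y^k)\ge F(x^k)-\Delta_k-\tfrac{17}{18}\|d^k\|_k^2. \tag{7}
$$

Let $X\subset\mathcal O\cap\mathbb R^n_+$ be a compact set containing $x^k$. Choose $r,L_f>0$ so that $\nabla f$ is $L_f$-Lipschitz on the ball of radius $r$ about each point of $X$. By (3), (6) and the boundedness of $C$,
$$
|d_i^k|\le c_X(t_k+\sqrt{t_k})x_i^k,\qquad \|v\|^2\le c_Xt_k\|v\|_k^2,
$$
where $c_X$ depends only on $X$. So the test in step 2 is passed once $t_k$ is below a threshold depending only on $X$ and $\rho$.

For $\alpha\in(0,1]$ with $\alpha\|d^k\|\le r$, convexity of $m_k$ gives
$$
F(x^k+\alpha d^k)\le F(x^k)-\alpha\Delta_k-\tfrac\alpha2\|d^k\|_k^2+\tfrac{L_f}2\alpha^2\|d^k\|^2 .
$$
Such an $\alpha$ is accepted if $\alpha t_kc_XL_f\le1$. Taking $X=\{x^k\}$ shows that the algorithm is well defined. Taking $X=\{F\le F(x^0)\}$ proves the last assertion.

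If $\{x^k\}$ is bounded, then $f(x^k)$ is bounded above. Since $f$ is lsc, the closure of $\{x^k\}$ lies in $\mathcal O$ and can serve as $X$. Assertions (i)–(iii) follow from the bounds above, (3), and the continuity of $F$ on $X$. ∎

## 4 Convergence analysis of Algorithm 1

### 4.1 Convergence of the iterates

**Theorem 1.** If $f$ and $g$ are definable and $\{x^k\}$ is bounded, then $\sum_k\|x^{k+1}-x^k\|<\infty$.

*Proof.* Let $h(s)=(f+g)(s\circ s)$, and let $\Omega$ be the set of cluster points of $\{\sqrt{x^k}\}$. The function $h$ is lsc and definable. It is locally Lipschitz near $\Omega$ and equals $\bar F$ on $\Omega$.

For large $k$, Lemma 3 gives $\bar y^k\ge\frac\rho2x^k$. Put $s^k=\sqrt{\bar y^k}$. Since $\Delta_k\to0$, we have $\operatorname{dist}(s^k,\Omega)\to0$ and $h(s^k)\to\bar F$. The function $s\mapsto f(s\circ s)+\langle\xi^k,s\circ s\rangle$ lies below $h$ and touches it at $s^k$. Therefore $2s^k\circ(\nabla f(\bar y^k)+\xi^k)\in\partial h(s^k)$. As $\bar y^k/x^k$ is bounded, (5) yields $c_1>0$ such that
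$$
\operatorname{dist}(0,\partial h(s^k))\le c_1\sqrt{\Delta_k},\qquad h(s^k)\ge F(x^k)-c_1\Delta_k .
$$

Put $r_k=F(x^k)-\bar F$, and consider a large $k$ with $\Delta_k>0$, so that $r_k>0$. If $c_1\Delta_k\le r_k/2$, then (2) and concavity give $\varphi'(r_k/2)\ge1/(c_1\sqrt{\Delta_k})$. Otherwise $r_k^{-1/2}\ge(2c_1\Delta_k)^{-1/2}$. In both cases the concave function $\psi(r)=\varphi(r/2)+\sqrt r$ satisfies $\psi'(r_k)\ge c_2/\sqrt{\Delta_k}$, for a fixed $c_2>0$. Hence
$$
\psi(r_k)-\psi(r_{k+1})\ge\psi'(r_k)(r_k-r_{k+1})\ge cc_2\sqrt{\Delta_k}.
$$
Summing over $k$ and using (5) proves the theorem. ∎

This argument does not control the sign of $\mu_i^k$ when $x_i^k\to0$. The next subsection supplies that information.

### 4.2 A perturbed Lawson iteration

Let $W\subset\mathbb R^n$ be compact and chord-stable. Consider sequences $z^k>0$, $w^k\in W$ and $q^k\in\mathbb R^n$, with step sizes $0<\underline s\le s_k\le t_k\le\bar t$. Suppose that, for some $\varrho\in(0,1)$,
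$$
q^k/z^k=\mathbf 1-t_kw^k+o(1),\qquad z^{k+1}/z^k=\mathbf 1-s_kw^k+o(1),\qquad \mathbf 1-t_kw^k\ge\varrho\mathbf 1, \tag{8}
$$
$$
\langle v-w^k,q^k\rangle\le0\quad\text{for all }v\in W. \tag{9}
$$
Without the error terms and with $s_k=t_k=t$, the vector $r^k=\mathbf 1-tw^k$ minimizes $\sum_iz_i^kr_i^2$ over $\mathbf 1-tW$, and $z^{k+1}=z^k\circ r^k$. This is Lawson's reweighting rule.

**Theorem 2.** Under (8) and (9), $w^k\to\operatorname{lex}W$.

We first set up the induction. Put $\ell(k)=\log z^k$ and interpolate linearly between integers. By (8) and the mean value theorem,
$$
(\ell_i-\ell_{i'})(k+1)-(\ell_i-\ell_{i'})(k)=\kappa^k_{ii'}(w^k_{i'}-w^k_i)+o(1),\qquad \kappa^k_{ii'}\in[\kappa_0,\kappa_1], \tag{10}
$$
with constants $\kappa_1\ge\kappa_0>0$. The function $\ell$ is Lipschitz. Let $\Lambda$ be a Lipschitz constant for all the differences $\ell_i-\ell_{i'}$.

A *window* is a sequence of intervals $[a_\nu,b_\nu]$ with $a_\nu\to\infty$. Convergence *on a window* means convergence as $\nu\to\infty$, uniformly over the integers $k\in[a_\nu,b_\nu]$. We suppress the index $\nu$ from times and lengths. The constants $K,K_0,K_1,\dots$ never depend on $\nu$.

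A nonempty index set $B$ is *governed by $U$* on a window if there are an index set $H$, disjoint from $B$, and a vector $\bar w_H$ such that, on the window,
$$
w_H^k\to\bar w_H,\qquad z_{i'}^k/z_i^k\to0\quad(i\in B,\ i'\notin H\cup B),
$$
and $U=\{v_B:v\in W,\ v_H=\bar w_H\}$. In words, every coordinate outside $B$ either has a settled multiplier or is negligible.

For $\emptyset\ne S\subsetneq B$, write
$$
\operatorname{osc}=\max_B\ell_i-\min_B\ell_i,\qquad \operatorname{gap}_S=\min_S\ell_i-\max_{B\setminus S}\ell_i .
$$
If $B$ is governed by $U$, the definition gives two rules, valid on any subwindow.

- **(G1)** If $\operatorname{gap}_S\to\infty$, then $S$ is governed by $U_S$.
- **(G2)** If $w_S^k\to\operatorname{lex}U_S$, then $B\setminus S$ is governed by $U^S$.

Put $p^k=z_B^k/\|z_B^k\|_1$ and $h(p)=\max_{u\in U}\langle p,u\rangle$. For a probability vector $p$ and $u\in U$, define
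$$
D(p,u):=h(p)-\langle p,u\rangle+\sum_{i\in B}p_i\big(u_i-\langle p,u\rangle\big)^2\ \ge0 .
$$

**Lemma 4.** Let $B$ be governed by $U$ on a window.

(i) There is $c>0$ with the following property. If $j$ is an integer in the window and $(p^j,w_B^j,p^{j+1})\to(p,u,p^+)$, then $u\in U$ and $h(p^+)\le h(p)-cD(p,u)$.

(ii) Every probability vector $p$ satisfies $h(p)\ge\lambda(B)$. If $D(p,u)=0$ and $S=\operatorname{supp}p$, then $u_S=h(p)\mathbf 1=\operatorname{lex}U_S$.

*Proof.* (i) Pass to a subsequence with $(w^j,s_j,t_j)\to(w,s,t)$. Then $w_H=\bar w_H$, so $u\in U$. Given $u'\in U$, choose $v\in W$ with $v_H=\bar w_H$ and $v_B=u'$. By chord stability, $w^j+\frac12(v-w)\in W$ eventually, so (9) gives
$$
\langle v-w,q^j\rangle\le0 .
$$
The terms indexed by $H$ vanish exactly, however large $z_H^j$ is. The terms outside $H\cup B$ are $o(\|z_B^j\|_1)$. Dividing by $\|z_B^j\|_1$ and passing to the limit gives $\langle u'-u,y\rangle\le0$, where $y=p\circ(\mathbf 1-tu)$.

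Write $m=\langle p,u\rangle$ and $\Sigma=\sum_ip_i(u_i-m)^2$. We have shown that $h(y)=\langle u,y\rangle=m(1-tm)-t\Sigma$. With $\alpha=s/t$, (8) gives $(1-sm)p^+=(1-\alpha)p+\alpha y$. Sublinearity of $h$ now yields
$$
(1-sm)\big(h(p^+)-h(p)\big)\le-\alpha(1-tm)\big(h(p)-m\big)-s\Sigma .
$$
Here $\alpha(1-tm)\ge\underline s\varrho/\bar t$ and $s\ge\underline s$, while $1-sm$ is positive and bounded. This proves (i).

(ii) We have $h(p)\ge\langle p,\operatorname{lex}U\rangle\ge\lambda(B)$. If $D(p,u)=0$, then $u_S=h(p)\mathbf 1$. Every $u'\in U$ satisfies $\langle p,u'\rangle\le h(p)$, so $u_S'\ge h(p)\mathbf 1$ forces equality. ∎

The next proposition says that a governed group settles in a time proportional to its logarithmic spread.

**Proposition 1.** For each nonempty compact convex $U\subset\mathbb R^B$ there is a constant $K$ with the following property. If $B$ is governed by $U$ on a window $[a,b]$ and $\operatorname{osc}(a)\le T\to\infty$, then $w_B^k\to\operatorname{lex}U$ on $[a+KT,b]$.

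*Proof.* We use induction on $|B|$. The argument includes the case $|B|=1$, in which $\operatorname{osc}\equiv0$. It suffices to prove the conclusion along a further subsequence of any given subsequence, so we extract subsequences freely.

Put $u^*=\operatorname{lex}U$. Let $K_0\ge1$ bound the constants of the finitely many sets $U_S$ and $(U^S)_{S'}$, where $\emptyset\ne S\subsetneq B$ and $\emptyset\ne S'\subset B\setminus S$. Let $E$ be the finite set of all entries of $u^*$ and of the vectors $u^S$. Choose $\eta>0$ so that distinct elements of $E$ differ by at least $\eta$.

Put $K_1=K_0(2+\Lambda K_0)$. Using (G1) and then (G2), each followed by the induction hypothesis, we obtain the following fact about subwindows $[a',b']$ of $[a,b]$:
$$
\operatorname{gap}_S\to\infty\text{ on }[a',b'],\quad \operatorname{osc}(a')\le T'\to\infty\quad\Longrightarrow\quad w_B^k\to u^S\text{ on }[a'+K_1T',b']. \tag{11}
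$$

**Step 1: a settled group stays settled.** Set
$$
\delta=\min\Big\{\frac\eta4,\frac1{18n\kappa_1K_1}\Big\},\qquad K'=\frac8{\kappa_0\eta},\qquad K_2=\max\{12K_1,\ K'+K_1(1+\Lambda K')\}.
$$

*Claim.* If $\operatorname{osc}(a')\le T'\to\infty$ and $w_B^k\to u^*$ on a subwindow $[a',a'+K_2T']$, then $w_B^k\to u^*$ on $[a',b]$.

Let $j\in[a'+K_2T',b]$ be an integer such that $\|w_B^k-u^*\|_\infty\le\delta$ for $a'\le k<j$. It is enough to show that $w_B^j\to u^*$. Indeed, this rules out a first violation of the $\delta$-bound, and then every $j$ is admissible. There are three cases.

*Case 1: $u^*$ is not constant.* Let $A$ be the set where $u^*$ is minimal. By (10), $\operatorname{gap}_A$ grows by at least $\kappa_0\eta/4$ per step on $[a',j]$. It starts at or above $-T'$, so it tends to infinity on $[a'+K'T',j]$. Since $\operatorname{osc}(a'+K'T')\le(1+\Lambda K')T'$, (11) and Lemma 2 give $w_B^j\to u^A=u^*$.

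*Case 2: $u^*$ is constant and $R:=\operatorname{osc}(j)\to\infty$.* On $[a',j]$, each difference $\ell_i-\ell_{i'}$ with $i,i'\in B$ changes by at most $3\kappa_1\delta\le1/(6nK_1)$ per step. Hence
$$
R\le T'+\frac{j-a'}{6K_1}+O(1)\le\frac{j-a'}{4K_1}+O(1),
$$
and eventually $[j-3K_1R,j]\subset[a',j]$.

Choose $S$ with $\operatorname{gap}_S(j)\ge R/n$. On $[j-3K_1R,j]$ we have $\operatorname{gap}_S\ge R/(2n)-O(1)$ and $\operatorname{osc}\le2R$. By (11), both $w_B^{j-1}$ and $w_B^j$ tend to $u^S$. Thus $\|u^S-u^*\|_\infty\le\delta<\eta$, and so $u^S=u^*$.

*Case 3: $u^*=\lambda\mathbf 1$ and $\operatorname{osc}(j)$ is bounded.* By a diagonal argument, assume that $p^{j+r}\to p_r$ for all integers $r\le1$, and $w_B^{j+r}\to u_r$ for all $r\le0$. By Lemma 4(i), the bounded sequence $h(p_r)$ is nonincreasing in $r$, and $D(p_r,u_r)\to0$ as $r\to-\infty$.

Let $(p,u)$ be a cluster point as $r\to-\infty$. Then $D(p,u)=0$ and $\|u-u^*\|_\infty\le\delta$. By Lemma 4(ii), $h(p)$ belongs to $E$ and lies within $\delta$ of $\lambda$, so $h(p)=\lambda$. Consequently $h(p_0)\le\lambda\le h(p_1)$, which forces $D(p_0,u_0)=0$. Since $\operatorname{osc}(j)$ is bounded, $p_0>0$. Lemma 4(ii) gives $u_0=u^*$.

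**Step 2: a group whose spread does not collapse settles.**

*Claim.* There is $K_3$ such that, if $R:=\operatorname{osc}(a')\to\infty$ and $\operatorname{osc}\ge R/2$ on a subwindow $[a',a'+K_3R]$, then $w_B^k\to u^*$ on $[a'+K_3R,b]$.

The constant $K_3$ is fixed at the end of this step. By the Arzelà–Ascoli theorem, we may assume that
$$
R^{-1}\Big(\ell_i(a'+\tau R)-\max_{i'\in B}\ell_{i'}(a')\Big)\to L_i(\tau)\qquad(i\in B),
$$
uniformly for $\tau\in[0,K_3]$. The oscillation of $L(\tau)$ lies in $[\frac12,1+\Lambda\tau]$. In particular, $S(\tau):=\operatorname{argmax}_iL_i(\tau)$ is a proper subset of $B$.

We say that a statement holds *during* an open $\tau$-interval if it holds on the window $a'+RJ$ for every compact subinterval $J$. Two observations will be used.

- **(a)** Suppose that $w_i^k\to v_i$ and $w_{i'}^k\to v_{i'}\ge v_i$ during an interval. Then $L_i-L_{i'}$ increases there at rate at least $\kappa_0(v_{i'}-v_i)$, and is constant if $v_i=v_{i'}$. This follows from (10).
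- **(b)** Suppose that $S\subsetneq B$ is governed during $(\tau_0,\tau_1)$ by one of the sets $U'$ used to define $K_0$. Let $\omega$ be the oscillation of $L_S(\tau_0)$. Then $w_S^k\to\operatorname{lex}U'$ during $(\tau_0+K_0\omega,\tau_1)$. To see this, apply the induction hypothesis from a time slightly after $\tau_0$, with $T$ slightly larger than $\omega R$.

We now divide $[0,K_3]$ into stages. Given a starting time $\tau_0<K_3$, put $S=S(\tau_0)$ and $\lambda=\lambda(S)$. Let $A\subset S$ be the set where $\operatorname{lex}U_S$ equals $\lambda$, and put
$$
\gamma(\tau)=\min_AL_i(\tau)-\max_{B\setminus A}L_i(\tau).
$$
By (G1) and (b), $w_S^k\to\operatorname{lex}U_S$ just after $\tau_0$. By (a), $\gamma>0$ just after $\tau_0$. The *stage* is the largest interval $(\tau_0,\tau_1)\subset[0,K_3]$ on which $\gamma>0$.

By Lemma 2(i), $\operatorname{lex}U_A=\lambda\mathbf 1$. Hence (G1) and (b) give $w_A^k\to\lambda\mathbf 1$ during the whole stage. It follows that the functions $L_i$, $i\in A$, coincide there. By (G2), $B\setminus A$ is governed by $U^A$ during the stage.

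We claim that
$$
\tau_1<K_3\quad\Longrightarrow\quad\lambda(S(\tau_1))<\lambda(S(\tau_0)). \tag{12}
$$
If $\tau_1<K_3$, then $\gamma(\tau_1)=0$, so $S(\tau_1)\supsetneq A$. Suppose that some $u\in U$ satisfies $u_i\ge\lambda$ for all $i\in S(\tau_1)$. Then $u_A=\lambda\mathbf 1$, and hence $u_{B\setminus A}\in U^A$.

For $\tau<\tau_1$ close to $\tau_1$, the set $S'$ of maximizers of $L(\tau)$ over $B\setminus A$ is contained in $S(\tau_1)$. Therefore $\operatorname{lex}\big((U^A)_{S'}\big)\ge\lambda\mathbf 1$. Just after $\tau$, the set $S'$ is governed by $(U^A)_{S'}$. By (b) and (a), $\gamma(\tau')\ge\gamma(\tau)$ for all $\tau'$ slightly larger than $\tau$. Being continuous, $\gamma$ is then nondecreasing on a left neighbourhood of $\tau_1$. This contradicts $\gamma(\tau_1)=0$ and proves (12).

By (12), at most $2^n$ consecutive stages exhaust $[0,K_3]$. If $K_3=(1+K_4)^{2^n}$, then one of them satisfies $\tau_1-\tau_0\ge K_4(1+\tau_0)$. For this stage put
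$$
\tau_2=\tau_0+K_0(1+\Lambda\tau_0)+1,\qquad \omega=2+\Lambda\tau_2 .
$$
Both numbers are at most a fixed multiple of $1+\tau_0$. We can therefore fix $K_4$ in advance so that
$$
\tau_1>\tau_2+\omega\max\{K_2,\ 1/(\kappa_0\eta)\}.
$$
By (b), $w_B^k\to u^A$ during $(\tau_2-1,\tau_1)$. If an entry of $u^A$ were below $\lambda$, it would be at most $\lambda-\eta$. By (a), the corresponding $L_i$ would then catch up with those indexed by $A$ before time $\tau_1$, which is impossible. So $u^A\ge\lambda\mathbf 1$, and $u^A=u^*$ by Lemma 2(ii). Step 1, started at $a'+\tau_2R$ with $T'=\omega R$, proves the claim.

**Step 3: choice of the starting time.** Put $K=2K_3+1$. We may assume that $b\ge a+KT$.

Start with $a'=a$. As long as $\operatorname{osc}(a')>1$ and $\operatorname{osc}$ drops below $\frac12\operatorname{osc}(a')$ somewhere in $[a',a'+K_3\operatorname{osc}(a')]$, move $a'$ to such a point. This procedure stops, and at the end $a'+K_3\operatorname{osc}(a')\le a+2K_3T$. If $\operatorname{osc}(a')\to\infty$, Step 2 completes the proof.

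Otherwise we may assume that $\operatorname{osc}(j)$ is bounded, where $j=\lceil a'\rceil$. By a diagonal argument, assume that
$$
\big(p^{j+r},w_B^{j+r},\operatorname{osc}(j+r)\big)\to(p_r,u_r,\omega_r)\qquad(r=0,1,\dots).
$$
Lemma 4(i) gives $D(p_r,u_r)\to0$ as $r\to\infty$.

Suppose first that $\omega_r\to\infty$. Then infinitely many $r$ satisfy $\omega_r=\min_{r'\ge r}\omega_{r'}$. Let $r=r_\nu$ tend to infinity through these values sufficiently slowly. The starting time $j+r$ then satisfies the hypotheses of Step 2, and $j+r+K_3\operatorname{osc}(j+r)\le a+KT$.

Suppose instead that $\omega_r$ is bounded along an infinite set of indices $r$. For each fixed $i\ge0$, the vectors $p_{r+i}$ with $r$ in this set stay in a compact subset of the open simplex. By Lemma 4(ii), $u_{r+i}\to u^*$ along this set. We can therefore let $r$ and $T'$ tend to infinity so slowly that $\operatorname{osc}(j+r)\le T'$ and $w_B^k\to u^*$ on $[j+r,j+r+K_2T']\subset[a,a+KT]$. Step 1 completes the proof. ∎

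*Proof of Theorem 2.* The full index set is governed by $W$ on the window $[\sqrt\nu,\nu]$, with $H=\emptyset$. Since $\operatorname{osc}(\sqrt\nu)=O(\sqrt\nu)$, Proposition 1 with $T=\nu^{2/3}$ gives $w^\nu\to\operatorname{lex}W$. ∎

### 4.3 Stationarity and the rate of convergence

**Theorem 3.** Suppose that $C$ is chord-stable and that $x^k\to\bar x$, as is the case under the hypotheses of Theorem 1. Then $\bar x$ is stationary. More precisely, put
$$
w^*=\operatorname{lex}\big\{(\nabla f(\bar x)+\xi)/V(\bar x):\xi\in C\big\},\qquad\mu^*=V(\bar x)\circ w^* .
$$
Then $\mu^k\to\mu^*\in M(\bar x)$, the support of $\mu^*$ contains that of every element of $M(\bar x)$, and
$$
x^{k+1}/x^k=\mathbf 1-\alpha_kt_kw^*+o(1). \tag{13}
$$

*Proof.* The set $W=(\nabla f(\bar x)+C)/V(\bar x)$ is chord-stable by Lemma 1. Define
$$
z^k=V(\bar x)\circ x^k,\quad q^k=V(\bar x)\circ\bar y^k,\quad w^k=(\nabla f(\bar x)+\xi^k)/V(\bar x),\quad s_k=\alpha_kt_k .
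$$
Condition (9) is the inclusion $\xi^k\in\partial g(\bar y^k)$. Since $\mu^k/V(x^k)=w^k+o(1)$, (3) and Lemma 3(i) give (8) for large $k$, with $\varrho=\rho/2$. Theorem 2 yields $w^k\to w^*$. This proves $\mu^k\to\mu^*$ and (13).

By (13), $w_i^*<0$ would imply $x_i^k\to\infty$, while $w_i^*>0$ implies $\bar x_i=0$. Thus $\mu^*\ge0$ and $\mu^*\circ\bar x=0$. Since $\bar y^k\to\bar x$ and $\partial g$ has a closed graph, $\mu^*\in M(\bar x)$.

Finally, let $\mu\in M(\bar x)$. Then $\mu/V(\bar x)$ is a nonnegative point of $W$. By Lemma 2(i), it vanishes wherever $w^*$ does. ∎

**Theorem 4.** Under the hypotheses of Theorem 3, the following hold.

(i) If $\bar x$ is not strictly complementary, then $\|x^k-\bar x\|^{1/k}\to1$.

(ii) If $\bar x$ is strictly complementary and $F$ has the KL property of exponent $1/2$ at $\bar x$, then $x^k\to\bar x$ R-linearly.

*Proof.* (i) There is an index $i$ with $\bar x_i=w_i^*=0$. By (13), $(x_i^k)^{1/k}\to1$.

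(ii) Let $J=\{i:\bar x_i=0\}$ and let $I$ be its complement. By Theorem 3, $\mu_J^k\to\mu_J^*>0$. Hence (5) gives
$$
\|\mu_I^k\|^2+\langle\mu_J^k,\bar y_J^k\rangle=O(\Delta_k).
$$
Let $v^k$ minimize $m_k(v)+\frac12\|v-\bar y^k\|^2$ over $v\ge0$. For large $k$ we have $\bar y^k\ge0$ and $\mu_J^k\ge0$. Since $\mu^k\in\partial m_k(\bar y^k)$,
$$
\tfrac12\|v^k-\bar y^k\|^2\le m_k(\bar y^k)-m_k(v^k)\le\|\mu_I^k\|\,\|v^k-\bar y^k\|+\langle\mu_J^k,\bar y_J^k\rangle .
$$
Together with (5), this shows that $\|v^k-\bar y^k\|+\|v^k-x^k\|=O(\sqrt{\Delta_k})$ and $F(v^k)\ge F(x^k)-O(\Delta_k)$.

The vector $\nabla f(v^k)-\nabla f(x^k)+\bar y^k-v^k$ belongs to $\partial F(v^k)$ and has norm $O(\sqrt{\Delta_k})$. The KL property gives $F(v^k)-\bar F\le O(\Delta_k)$. Thus $r_k=F(x^k)-\bar F$ satisfies $r_k=O(\Delta_k)=O(r_k-r_{k+1})$, so $r_k$ decays geometrically. The result follows from $\|x^{k+1}-x^k\|=O(\sqrt{r_k})$. ∎

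## 5 Admissible regularizers and applications

### 5.1 Chord stability is necessary

**Theorem 5.** Let $\phi$ be the support function of a nonempty compact convex semialgebraic set $C_0\subset\mathbb R^m$. The following are equivalent.

(a) $C_0$ is chord-stable.

(b) For every matrix $\mathcal B$ and all semialgebraic $f,V$ satisfying Assumption 1, every bounded sequence generated by Algorithm 1 with $g=\phi\circ\mathcal B$ converges to a stationary point.

If (a) fails, then (b) fails for a nonempty open set of starting points, with $n=m+2$, a strongly convex $f$ of class $C^2$, exact subproblems, constant $t_k$ and no backtracking.

*Proof.* That (a) implies (b) follows from Lemma 1 and Theorems 1 and 3. Suppose that (a) fails at $\xi,\xi'$.

*Normalization.* We may apply an invertible affine map to $C_0$. Its linear part is absorbed by $\mathcal B$. Its translation part adds a linear function to $g$, which can be moved to $f$ without changing the algorithm. Write points as $(a,\tau)\in\mathbb R^{m-1}\times\mathbb R$, and arrange that $\xi$ and $\xi'$ lie on the axis $a=0$, with $\xi'$ above $\xi$.

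On the projection of $C_0$, the function $\tau_+(a)=\max\{\tau:(a,\tau)\in C_0\}$ is bounded, semialgebraic and upper semicontinuous. The failure of Definition 1 gives $\liminf_{a\to0}\tau_+(a)<\tau_+(0)$.

By curve selection and monotonicity [11], there is a continuous semialgebraic curve $\gamma$ with $\gamma(0)=0$ along which $\tau_+$ has a limit smaller than $\tau_+(0)$. Rescale the last coordinate so that
$$
\tau_+(0)=1,\qquad\lim_{\theta\downarrow0}\tau_+(\gamma(\theta))=-1 .
$$
By Puiseux expansion, after replacing $\theta$ by a power of $\theta$, the curve is analytic and $\gamma(\theta)=O(\theta^3)$. Its extension by zero to $\theta<0$ is of class $C^2$.

The set $Z=\{a:\tau_+(a)\ge-0.99\}$ is compact and semialgebraic, and it does not contain $\gamma(\theta)$ for small $\theta>0$. Hence there is an integer $N\ge1$ such that
$$
\operatorname{dist}(\gamma(\theta),Z)\ge\theta^N\quad\text{for small }\theta>0. \tag{14}
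$$

*The problem.* Let $Q$ be an orthogonal $m\times m$ matrix whose first row is parallel to $\mathbf 1$. Put
$$
(\theta,u)=Q\big((x_3,\dots,x_{m+2})-2\cdot\mathbf 1\big)\in\mathbb R\times\mathbb R^{m-1}.
$$
Then $u$ is a linear function of $x$. Choose $0<\vartheta_0<\vartheta<\vartheta_1<1$ with $\vartheta_0^{4N}\ge0.88$, and define
$$
g(x)=\phi(u,x_1-x_2),\qquad V_i(x)=\max\{x_i,1\},
$$
$$
f(x)=\tfrac12\big(x_1-\tfrac1{10}\big)^2+\tfrac12x_2^2+\|u\|^2+(1+\vartheta)\theta^2-\chi\big((\theta,u)/r_0\big)\langle u,\gamma(\theta)\rangle .
$$
Here $\chi$ is a compactly supported semialgebraic $C^2$ function equal to one near the origin. The Hessian of the last term is $O(r_0^2)$. Fix $r_0$ so small that $\frac12I\preceq\nabla^2f\preceq2(1+\vartheta_1)I$ everywhere. Take $t_{\min}=t_{\max}=\frac12$, $\varepsilon_k=0$, $\rho=\frac14$ and $\sigma\le1-\vartheta_1$.

*One step.* Consider the region
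$$
0<|\theta|<r,\qquad\|u\|<r,\qquad c_1x_1<\theta^{2N},\qquad0<3x_2<x_1, \tag{15}
$$
where $c_1\ge1$ is specified below and $r$ is small. In this region $x_1\le0.01$, and $x_i\in[1,3]$ for $i\ge3$. By (3), the solution $x^+$ of the subproblem is given by
$$
\begin{aligned}
x_1^+&=x_1(1.05-x_1/2-\tau/2), & x_2^+&=x_2(1-x_2/2+\tau/2),\\
u^+&=\tfrac12(\gamma(\theta)-a), & \theta^+&=-\vartheta\theta+\tfrac12\langle u,\gamma'(\theta)\rangle,
\end{aligned}
$$
where $(a,\tau)$ maximizes $\langle\cdot,(u^+,x_1^+-x_2^+)\rangle$ over $C_0$. Comparison with the point $(\gamma(\theta),\tau_+(\gamma(\theta)))$ gives
$$
\tfrac12\|a-\gamma(\theta)\|^2\le\big(\tau-\tau_+(\gamma(\theta))\big)(x_1^+-x_2^+). \tag{16}
$$
The right side is at most $c_1x_1/2$, for a constant $c_1$ depending only on $C_0$. Therefore $\|a-\gamma(\theta)\|<|\theta|^N$.

If $\theta>0$, then (14) gives $\tau<-0.99$. If $\theta<0$, upper semicontinuity of $\tau_+$ gives $\tau\le1.01$. In either case $x_1^+\ge0.54x_1>x_2^+$. Now (16) implies $\tau\ge\tau_+(\gamma(\theta))$, so $|\tau+\operatorname{sign}\theta|\le0.01$ for small $r$. Up to an error of $0.01$ in each entry,
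$$
\Big(\frac{x_1^+}{x_1},\frac{x_2^+}{x_2}\Big)=\begin{cases}(1.55,\,0.5)&\text{if }\theta>0,\\(0.55,\,1.5)&\text{if }\theta<0.\end{cases}
$$
Moreover, $\|u^+\|<r$, the sign of $\theta$ is reversed, and $\vartheta_0|\theta|\le|\theta^+|\le\vartheta_1|\theta|$.

These formulas show that the test in step 2 is passed. Since $\|d\|_k^2\ge2\|d\|^2$ and $\Delta_k\ge\frac12\|d^k\|_k^2$ for an exact solution,
$$
F(x)-F(x^+)\ge\Delta_k-\tfrac{\vartheta_1}2\|d^k\|_k^2\ge(1-\vartheta_1)\Delta_k .
$$
So the unit step is accepted.

*The trajectory.* Over two steps, $x_1$ is multiplied by a factor in $[0.83,0.88]$, and $x_2$ by a factor of at most $0.78$. Thus neither $x_1/\theta^{2N}$ nor $x_2/x_1$ increases over two steps. In a single step, each grows by a factor smaller than $3$.

Start at any point of (15) that also satisfies $3c_1x_1<\theta^{2N}$ and $9x_2<x_1$. These points form a nonempty open set. The iterates remain in (15) and converge to the point $x_1=x_2=\theta=0$, $u=0$. Along the feasible direction $(1,1,0,\dots,0)$ at that point, $g$ is constant and $f$ has slope $-\frac1{10}$. The limit is not stationary. ∎

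### 5.2 Image restoration

Let $\mathcal A$ be a nonnegative matrix with no zero row or column, and let $g(x)=\sum_l\|\mathcal B_lx\|_2$. Isotropic TV is an example.

The Cauchy model tested in [23] has $f(x)=\frac12\sum_j\log(\gamma^2+(\mathcal Ax-b)_j^2)$ with $\gamma>0$. Its split-gradient scaling is
$$
V(x)=\mathcal A^\top\Big(\frac{\mathcal Ax}{\gamma^2\mathbf 1+(\mathcal Ax-b)\circ(\mathcal Ax-b)}\Big)+\bar\varepsilon\mathbf 1,\qquad\bar\varepsilon>0 .
$$
The function $F$ has bounded sublevel sets, and $f,g$ are definable in the real exponential field. By Theorems 1 and 3, Algorithm 1 converges to a stationary point from every positive starting image.

For Poisson data $b\ge0$ with background $e\ge0$, take
$$
f(x)=\langle\mathbf 1,\mathcal Ax\rangle-\sum_{j:\,b_j>0}b_j\log(\mathcal Ax+e)_j,\qquad V=\mathcal A^\top\mathbf 1 .
$$
With $t_k=1$, the subproblem is an EM step followed by a weighted denoising step. This is EM-TV, and $t_k<1$ gives its damped form [18].

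**Corollary 1.** For the Poisson model and every $x^0>0$, the sequence of Algorithm 1 has finite length and converges to a minimizer $\bar x$. The convergence is R-linear if and only if $\bar x$ is strictly complementary. The same conclusions hold for damped EM-TV without any backtracking, for every sufficiently small constant damping parameter.

*Proof.* Again $F$ has bounded sublevel sets and the data are definable. By Lemma 3 and Theorems 1, 3 and 4, it remains to verify the KL exponent at $\bar x$.

Write $\mu^*=\nabla f(\bar x)+\sum_l\mathcal B_l^\top p_l$, where $\|p_l\|\le1$ and $\langle p_l,\mathcal B_l\bar x\rangle=\|\mathcal B_l\bar x\|$. For $x\ge0$,
$$
F(x)-F(\bar x)=\big[f(x)-f(\bar x)-\langle\nabla f(\bar x),x-\bar x\rangle\big]+\sum_l\big[\|\mathcal B_lx\|-\langle p_l,\mathcal B_lx\rangle\big]+\langle\mu^*,x\rangle .
$$
Each term vanishes on a polyhedron containing $\bar x$:

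- the first on $\{x:(\mathcal Ax)_j=(\mathcal A\bar x)_j\text{ whenever }b_j>0\}$;
- the $l$th summand on $\{x:\mathcal B_lx=0\}$ if $\|p_l\|<1$, and on $\{x:\mathcal B_lx\in\mathbb R_+p_l\}$ if $\|p_l\|=1$;
- the last on $\{x:\langle\mu^*,x\rangle=0\}$.

For $x\ge0$ near $\bar x$, each term dominates a positive multiple of the squared distance to its polyhedron. For the rays, this follows from Hoffman's bound [12] and the identity $2\|v\|(\|v\|-\langle p,v\rangle)=\big\|v-\|v\|p\big\|^2$, valid when $\|p\|=1$.

Let $P$ be the intersection of these polyhedra with $\mathbb R^n_+$. It consists of minimizers, and Hoffman's bound gives $F(x)-F(\bar x)\ge c\operatorname{dist}^2(x,P)$ near $\bar x$. Convexity gives $F(x)-F(\bar x)\le\operatorname{dist}(0,\partial F(x))\operatorname{dist}(x,P)$. The two inequalities imply the KL property of exponent $1/2$. ∎

## 6 Conclusions

Whether the split-gradient metric can be used without clipping depends on the geometry of the regularizer. Among semialgebraic sublinear regularizers, composed with arbitrary linear maps, chord stability is necessary and sufficient for convergence to stationary points. Total variation and the usual structured sparsity penalties satisfy it, and the nuclear norm does not.

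Our analysis requires $V$ to remain positive at the boundary. It also ties the inner accuracy to the smallest coordinate. Remark 1(c) shows that a purely relative criterion is insufficient, and we leave open whether a less demanding blockwise criterion would do.

## References

1. H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems. *Math. Oper. Res.* 35 (2010).
2. M. V. Balashov, D. Repovš, On the splitting problem for selections. *J. Math. Anal. Appl.* 355 (2009).
3. J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146 (2014).
4. S. Bonettini, I. Loris, F. Porta, M. Prato, Variable metric inexact line-search based methods for nonsmooth optimization. *SIAM J. Optim.* 26 (2016).
5. S. Bonettini, R. Zanella, L. Zanni, A scaled gradient projection method for constrained image deblurring. *Inverse Problems* 25 (2009).
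6. H. Chen, A. M.-C. So, On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035.
7. E. Chouzenoux, J.-C. Pesquet, A. Repetti, Variable metric forward–backward algorithm for minimizing the sum of a differentiable function and a convex function. *J. Optim. Theory Appl.* 162 (2014).
8. A. K. Cline, Rate of convergence of Lawson's algorithm. *Math. Comp.* 26 (1972).
9. J. G. Dai, On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5 (1995).
10. P. P. B. Eggermont, Multiplicative iterative algorithms for convex programming. *Linear Algebra Appl.* 130 (1990).
11. L. van den Dries, C. Miller, Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).
12. A. J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952).
13. A. N. Iusem, B. F. Svaiter, M. Teboulle, Entropy-like proximal methods in convex programming. *Math. Oper. Res.* 19 (1994).
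14. H. Lantéri, M. Roche, C. Aime, Penalized maximum likelihood image restoration with positivity constraints: multiplicative algorithms. *Inverse Problems* 18 (2002).
15. C. L. Lawson, *Contributions to the theory of linear least maximum approximation.* Ph.D. thesis, UCLA (1961).
16. W. Ouyang, Y. Liu, T. K. Pong, H. Wang, Kurdyka–Łojasiewicz exponent via Hadamard parametrization. *SIAM J. Optim.* 35 (2025).
17. J. R. Rice, Tchebycheff approximation in a compact metric space. *Bull. Amer. Math. Soc.* 68 (1962).
18. A. Sawatzky, C. Brune, T. Kösters, F. Wübbeling, M. Burger, EM-TV methods for inverse problems with Poisson noise. In *Level Set and PDE Based Reconstruction Methods in Imaging*, Lecture Notes in Math. 2090, Springer (2013).
19. D. Schmeidler, The nucleolus of a characteristic function game. *SIAM J. Appl. Math.* 17 (1969).
20. M. Teboulle, Convergence of proximal-like algorithms. *SIAM J. Optim.* 7 (1997).
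21. T. Tsuchiya, M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.* 5 (1995).
22. Y. Vardi, L. A. Shepp, L. Kaufman, A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.* 80 (1985).
23. T. Zhang, S. Pan, R. Liu, A VMiPG method for composite optimization with nonsmooth term having no closed-form proximal mapping. arXiv:2308.13776.
24. *Variable Bregman proximal gradient algorithms and applications.* arXiv:2612.40860.
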